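\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem*{notation}{Notation}
\newcommand{\X}{\mathcal X}
\newcommand{\U}{\mathcal U}
\newcommand{\W}{\mathcal W}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Cmax}{\mathcal C}
\newcommand{\ball}{\mathbb B}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Near-optimal disturbance bounds and sampling rates in self-triggered DMPC for uniformly bounded linear subsystems with local and global constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies robust self-triggered distributed model predictive control (DMPC) of $M$ stabilisable linear subsystems with local polytopic constraints and global linear constraints. The subsystems may all differ, but their data are uniformly bounded and each has weight $O(1/M)$ in the global constraints. Suppose that some centralised controller rests at the origin and keeps all constraints for a disturbance set $\W$. For every $\eps\in(0,1)$ we give an asynchronous self-triggered scheme that is recursively feasible, keeps all constraints and is input-to-state stable for the disturbance set $(1-\eps)\W$. It works from $1-\eps$ times the maximal robust control invariant set. Its worst-case sampling rate per subsystem exceeds that of the best such centralised controller for $\W$ by at most $\eps$. After initialisation, subsystems communicate only within disjoint cooperating sets, whose size is independent of $M$ and polynomial in $1/\eps$ for fixed bounds on the data. A size of order at least $1/\eps$ is necessary in general. The constants are large, so the result is structural and does not give a fast algorithm.
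\end{abstract}

\section{Introduction}

We consider robust distributed model predictive control (RDMPC) of the subsystems
\begin{gather}
x^i(t+1)=A^ix^i(t)+B^iu^i(t)+w^i(t),\qquad i=1,\dots,M,\label{dyn}\\
x^i(t)\in\X^i,\qquad u^i(t)\in\U^i,\label{loc}
\end{gather}
which share the $p$ global constraints
\begin{equation}
\sum_{i=1}^M\bigl(\Psi_x^ix^i(t)+\Psi_u^iu^i(t)\bigr)\le\mathbf 1_p,\qquad t\ge0.\label{glob}
\end{equation}
Here $x^i\in\mathbb R^{n_i}$ and $u^i\in\mathbb R^{m_i}$, and the disturbance $w^i$ ranges over a polytope $\W^i$ or a multiple of it. Each subsystem runs in open loop between its sampling instants.

For a single constrained system, robust self-triggered control has been based on tubes \citep{Brunner,Dai} and on contractive sets \citep{Hashimoto}; see also \citet{Schutz}. Min--max feedback MPC \citep{Scokaert} and maximal robust control invariant sets \citep{Bertsekas,Rungger} avoid the conservatism of tubes. \citet{Gleizer} use mean-payoff games to make the average inter-sample time of one linear loop nearly maximal. Applied to \eqref{dyn}--\eqref{glob}, these methods work in the state space of the whole network.

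Distributed schemes for coupled constraints mostly assign a local tube to each subsystem. The nominal plans are then updated sequentially \citep{Richards}, within cooperating sets \citep{TroddenRichards}, in parallel \citep{Trodden,Wiltz}, or through a game \citep{Patra}. Related designs use affine policies with local information \citep{Darivianakis}, online clustering \citep{vanDijk}, or asynchronous self-triggering \citep{Wei}. \citet{Nilsson} exploit symmetry to control large populations under counting constraints.

The closest work is \citet{Li}. Their Theorems 4.2 and 4.5 state recursive feasibility, constraint satisfaction and input-to-state stability (ISS) for a self-triggered DMPC of \eqref{dyn}--\eqref{glob}. The disturbances must satisfy a local and a global bound, both only sufficient. All subsystems outside their terminal sets solve one joint problem and adopt the shortest of their proposed sampling intervals. No bound on the sampling rate is given. We know of no distributed scheme for \eqref{dyn}--\eqref{glob} whose disturbance bound and sampling rate are proved to approach those of the best centralised controller.

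The contributions of this paper are as follows. They hold under the uniform bounds (A1)--(A2) of Section 2.

1) The two disturbance bounds are replaced by the mere existence of a safe controller that rests at the origin. At the price of a factor $1-\eps$ in the disturbance set and in the set of initial states, we obtain recursive feasibility, constraint satisfaction and ISS, with constants independent of $M$.

2) The sampling rate per subsystem is at most $r^*+\eps$. Here $r^*$ is the best worst-case rate of such controllers for the unscaled disturbance set. They may be centralised, asynchronous, nonlinear and history dependent.

3) After initialisation there is no network-wide optimisation or communication. The subsystems form disjoint cooperating sets whose size is polynomial in $1/\eps$ and independent of $M$.

The main step shows that a small set of subsystems can imitate the whole network. Each member follows the average of many simulated subsystems. Averaging preserves the constraints, but it forces the member to sample whenever one of its simulated subsystems does. We therefore exchange simulated subsystems between members, so that almost every member follows subsystems that sample together. The exceptions accumulate, and they are removed by a periodic handover to a fresh simulation.

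Several ingredients are classical. Following a simulated process is control with a guide \citep{Krasovskii}. Leaving few fractional members is in the spirit of Shapley--Folkman estimates \citep{Aubin}. The handover is a form of interpolation between controllers \citep{Bacic}, and stability is imposed by a contractive constraint \citep{Kothare}.

Section 2 defines the controllers against which the scheme is compared. Section 3 presents the scheme and Section 4 its main properties. Section 5 gives three examples, and Section 6 concludes. The two longer proofs are in the appendices.

\begin{notation}
$\|\cdot\|$ is the maximum norm or the induced matrix norm, and $\ball$ is its unit ball. For a sequence, $\|w\|$ is the supremum over the times considered. Sums of sets are Minkowski sums. We write $\Z^i=\X^i\times\U^i$, $\W=\prod_i\W^i$, $\Psi^i=[\Psi^i_x\ \Psi^i_u]$ and $\Psi^i(x,u)=\Psi^i_xx+\Psi^i_uu$. The stacked state of a set $G$ of subsystems is $x^G$.
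\end{notation}

\section{Preliminaries and properties of self-triggered controllers}

\begin{definition}\label{ctrl}
Under a \emph{controller}, every subsystem samples at $t=0$. At time $t$, the subsystems that sample measure their states. Each of them then receives its next sampling instant $t'>t$ and its inputs $u^i(t),\dots,u^i(t'-1)$. These decisions are arbitrary functions of all measurements taken up to time $t$, and they cannot be revised.
\end{definition}

Every causal state feedback is a controller, with $t'=t+1$. A controller is \emph{safe} from $x(0)$ if \eqref{loc} and \eqref{glob} hold at all times for all disturbances with values in $\W$. The initial states that have a safe controller form the maximal robust control invariant set $\Cmax$. It is convex, since the inputs of two safe controllers can be averaged.

A controller is \emph{admissible} if it is safe from the origin and gives $u\equiv0$ when $x(0)=0$ and $w\equiv0$. If all $B^i$ have full column rank, the second property holds for every ISS closed loop. Let $S(t_1,t_2)$ count the samples taken by all subsystems at times $t_1\le t<t_2$. The optimal sampling rate is
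\begin{equation}
r^*=\inf_{\text{admissible controllers}}\ \sup_{w}\ \limsup_{T\to\infty}\frac{S(0,T)}{MT},\label{rstar}
\end{equation}
where $x(0)=0$ and $w$ has values in $\W$.

We make the following assumptions, with constants $\Lambda\ge1$ and $d\ge2$.
\begin{itemize}
\item[(A1)] There are gains $K^i$ with $\|K^i\|\le\Lambda$ and $\sum_{l\ge0}\|(A^i+B^iK^i)^l\|\le\Lambda$.
\item[(A2)] Each of $\X^i,\U^i,\W^i$ is a polytope with at most $d$ vertices that contains $\Lambda^{-1}\ball$ and lies in $\ball$. Moreover $n_i,m_i,p\le d$, $\|[A^i\ B^i]\|\le\Lambda$ and $M\|\Psi^i\|\le\Lambda$.
\item[(A3)] An admissible controller exists.
\end{itemize}
After rescaling, (A1)--(A2) hold for some $\Lambda$ and $d$ in any network of stabilisable subsystems whose polytopes contain the origin in their interiors. Independence of $M$ always means that $\Lambda$ and $d$ are held fixed. In particular, \eqref{glob} then constrains averages over the network. As in \citet{Li}, any two subsystems can be linked, although we use few of the links.

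The first lemma lets us design controllers as if disturbances were measured.

\begin{lemma}\label{read}
Let the disturbances have values in $\rho\W$. Consider a rule as in Definition \ref{ctrl} in which a sample also reveals all past disturbances of the sampled subsystem. There is a controller with the following property. For every $w$ and $t$ there is $\hat w$, with values in $\rho\W$ and $\|\hat w\|\le\|w\|$, such that the controller under $w$ and the rule under $\hat w$ have the same $x(t)$, the same $u(t)$, and the same sampling instants up to $t$.
\end{lemma}
\begin{proof}
At each sample of subsystem $i$, choose a sequence of least norm in $\rho\W^i$ that explains the change of state since its previous sample, and report it to the rule. The true sequence is a candidate, so the norm does not increase. Given $t$, let $\hat w^i$ be the reported sequence before the last sample of $i$ in $[0,t]$, and the true sequence from then on.
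\end{proof}

Every requirement imposed below is preserved by this construction. We therefore let our controllers read past disturbances at their samples. We may also add samples to a controller and ignore them.

The second lemma turns a long-run rate into a bound on every initial segment. The argument is familiar from mean-payoff games.

\begin{lemma}\label{start}
Let (A3) hold and $r>r^*$. There is an admissible controller, started at the origin, with the following properties.
\begin{itemize}
\item[(1)] For $w\equiv0$ there is a time $t_A$ with $S(t_A,t_A+T)\le rMT$ for all $T\ge1$.
\item[(2)] There are a time $t_B$ and disturbances in $\W$ before $t_B$ such that $S(t_B,t_B+T)\le rMT$ for all $T\ge1$ and all later disturbances in $\W$.
\end{itemize}
\end{lemma}
\begin{proof}
Take a controller whose worst-case rate in \eqref{rstar} is less than $r$. If (2) fails, every finite disturbance sequence can be extended by some $T\ge1$ steps in which more than $rMT$ samples are taken. Repeating this gives a sequence with $S(0,T)>rMT$ for arbitrarily large $T$, a contradiction. The same argument along $w\equiv0$ proves (1).
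\end{proof}

\section{RDMPC scheme with cooperating sets}

\subsection{Splitting of the global constraints}

Fix $\eps\in(0,1)$ and put
\begin{equation}
a=\frac\eps6,\quad \theta=\frac1{1+3a},\quad \eta=\frac a{20\Lambda^4},\quad \Gamma=\frac2\eta,\quad N_0=\lceil\eta^{-2}\rceil,\quad N=\lceil1/a\rceil N_0.\label{const}
\end{equation}
Let $x(0)\in(1-\eps)\Cmax$. Under (A3), $\Cmax$ contains the origin, so $x(0)/\theta\in\Cmax\subseteq\ball$.

Cover $[-\Lambda,\Lambda]$ by consecutive disjoint intervals of length $\eta/(2d)$. Describe subsystem $i$ by the entries of $A^i$, $B^i$, $M\Psi^i$, $x^i(0)/\theta$ and of the vertices of its three polytopes. Two subsystems belong to the same \emph{class} if they have the same dimensions and vertex counts, and corresponding entries lie in the same interval. For $i,j$ in one class,
\begin{equation}
\begin{gathered}
\|[A^i-A^j\ \ B^i-B^j]\|\le\eta,\qquad M\|\Psi^i-\Psi^j\|\le\eta,\qquad \|x^i(0)-x^j(0)\|\le\theta\eta,\\
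\Z^i\subseteq\Z^j+\eta\ball,\qquad \W^i\subseteq\W^j+\eta\ball .
\end{gathered}\label{close}
\end{equation}
There are at most $8d^2$ entries, so the number $\nu$ of nonempty classes is at most $d^5(4d\Lambda/\eta+1)^{8d^2}$. Put
\begin{equation}
Q=\lceil2/\eta\rceil^d,\qquad k=\lceil2\nu Q^2N^2/a\rceil,\qquad R=\max\{1,\lfloor M/k\rfloor\}.\label{size}
\end{equation}
Then $k\le(d\Lambda/\eps)^{O(d^2)}$, whatever the value of $M$.

List the subsystems class by class and deal them cyclically into $R$ \emph{cooperating sets}. From a class with $M_\kappa$ members, each set $G$ receives $\lfloor M_\kappa/R\rfloor$ or $\lceil M_\kappa/R\rceil$. Also $|G|\le\lceil M/R\rceil$, so
\[
|G|\le2k,\qquad R|G|\le2M .
\]
Each set is given the share $1/R$ of \eqref{glob}. A controller for $G$ uses only measurements of members of $G$. We call it \emph{$(\beta,\rho)$-safe} on a time interval if
\begin{equation}
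(x^j,u^j)\in\beta\Z^j\quad(j\in G),\qquad R\sum_{j\in G}\Psi^j(x^j,u^j)\le\beta\mathbf 1_p\label{level}
\end{equation}
on that interval for all disturbances $w^j(t)\in\rho\W^j$.

The next lemma connects a cooperating set with the whole network. It is proved in Appendix A.

\begin{lemma}\label{imit}
Let (A2) hold. Fix a controller for the whole network that is safe from some initial state, a time $t_0$, and disturbances in $\W$ before $t_0$. For every cooperating set $G$ there are a state $\bar x$ and a controller for $G$ that is $(1+a,1-a)$-safe from $\bar x$ at all times, such that:
\begin{itemize}
\item[(1)] The disturbance $w$ of $G$ causally determines a disturbance $\tilde w$ of the network from $t_0$ on, with values in $\W$. Let $\tilde s(t)$ be the number of samples of the network at time $t_0+t$ under $\tilde w$. For $1\le t<N$, at most $(\tilde s(t)+aM)/R$ members of $G$ sample at time $t$.
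\item[(2)] If the network controller is admissible, starts at the origin and meets no disturbance before $t_0$, then $\bar x=0$. As long as $w=0$, the states and inputs of $G$ vanish, and so does $\tilde w$.
\end{itemize}
Moreover, if $x(0)/\theta\in\Cmax$, then $G$ has a controller that is $(1+a,1-a)$-safe from $x^G(0)/\theta$ at all times.
\end{lemma}

\subsection{Min--max form of the OCP}

Let $\Omega_G$ be the set of states of $G$ from which some controller is $(1+2a,1-a)$-safe on $[0,N_0]$. Since it may sample at every step, $\Omega_G$ is the polytope given by $N_0$ steps of the usual backward recursion \citep{Bertsekas}. The terminal set is $T^G_f=\theta\Omega_G$.

For a state $x_0$ of $G$, the optimal control problem (OCP) $\mathbb P_G(x_0)$ is
\begin{subequations}\label{ocp}
\begin{equation}
\min_{\text{controllers for }G}\ \max_w\ \{\text{number of samples of $G$ in }[0,N)\}.
\end{equation}
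Here $x^G(0)=x_0$, all members sample at $0$ and at $N$, and $w$ ranges over sequences of length $N$ with $w^j(t)\in(1-\eps)\W^j$. For every such $w$ we require
\begin{align}
&(x^j(t),u^j(t))\in\Z^j\ \ (j\in G),\quad R\sum_{j\in G}\Psi^j(x^j(t),u^j(t))\le\mathbf 1_p,&&0\le t<N,\label{ocp1}\\
&x^G(N)\in T_f^G,\label{ocp2}\\
&\|x^G(t)\|\le\Gamma(\|x_0\|+\|w\|),&&0\le t\le N,\label{ocp3}\\
&\|x^G(N)\|\le\tfrac12\|x_0\|+\Gamma\|w\|.\label{ocp4}
\end{align}
\end{subequations}
The problem involves only the models of the members of $G$. It does not involve $r^*$, $\Cmax$ or the controller in (A3).

The OCP can be solved in finitely many operations. Fix a budget $S\le N|G|$ of samples. By Lemma \ref{read}, meeting \eqref{ocp1}--\eqref{ocp4} within this budget amounts to winning a game of finite length. At each time, the opponent discloses the disturbances of the sampling members since their previous samples. The controller answers with their next sampling instants and inputs.

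The winning condition is a Boolean combination of linear inequalities. The class of sets defined by such combinations is effectively closed under projection and complement, by Fourier--Motzkin elimination. Backward induction therefore computes the winning positions and the least feasible budget. The number of arithmetic operations is bounded in terms of $k$, $N$ and $d$.

\subsection{Self-triggered DMPC algorithm}

\medskip\noindent\textbf{Algorithm 1} (Robust self-triggered DMPC with cooperating sets).
\begin{enumerate}
\item At $t=0$, form the cooperating sets. Each set $G$ then performs steps 2 and 3 on its own.
\item At each time $t=nN$, all members sample. The set solves $\mathbb P_G(x^G(t))$ and takes the optimal value as its budget for the next $N$ steps.
\item Whenever some members sample, including at $t=nN$, they reconstruct their disturbances as in Lemma \ref{read}. They choose next sampling instants and open-loop inputs that keep the position winning, and record these choices within $G$.
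\end{enumerate}
Any winning choice is allowed in step 3. The remaining freedom can be used to reduce a performance cost.

\section{Main properties of the RDMPC scheme}

We begin with the feasibility and the value of the OCP. The proof is in Appendix B.

\begin{lemma}[Feasibility on the terminal set]\label{feas}
Let (A1)--(A3) hold. For every cooperating set $G$ and every $x_0\in T^G_f$, the problem $\mathbb P_G(x_0)$ is feasible, and its value is at most
\[
N\Bigl((r^*+2a)\frac MR+4a|G|\Bigr).
\]
\end{lemma}

\begin{theorem}[Recursive feasibility, constraint satisfaction and sampling rate]\label{main}
Let (A1)--(A3) hold, $\eps\in(0,1)$ and $x(0)\in(1-\eps)\Cmax$. Under Algorithm 1, for all disturbances with values in $(1-\eps)\W$:
\begin{itemize}
\item[(1)] every problem in step 2 is feasible, and a choice in step 3 always exists;
\item[(2)] the constraints \eqref{loc} and \eqref{glob} hold at all times;
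\item[(3)] $S(0,T)\le(r^*+\eps)M(T+N)$ for all $T$, where $r^*$ is the optimal rate \eqref{rstar} for $\W$;
\item[(4)] after step 1, each subsystem communicates with fewer than $2k\le(d\Lambda/\eps)^{O(d^2)}$ others, and the work per step of each cooperating set is bounded in terms of $d$, $\Lambda$ and $\eps$.
\end{itemize}
\end{theorem}
\begin{proof}
The last assertion of Lemma \ref{imit} gives $x^G(0)/\theta\in\Omega_G$, that is, $x^G(0)\in T^G_f$. Suppose that $x^G(nN)\in T^G_f$. By Lemma \ref{feas}, step 2 is feasible at time $nN$, so the game starts in a winning position. From a winning position there is always a choice that keeps the position winning. Hence \eqref{ocp1}--\eqref{ocp4} hold over the next $N$ steps, within the budget. In particular $x^G((n+1)N)\in T^G_f$, and (1) follows by induction.

The local constraints are part of \eqref{ocp1}. Each of the $R$ sets contributes at most $\mathbf 1_p/R$ to \eqref{glob}, which proves (2).

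Summing the bound of Lemma \ref{feas} over the sets gives
\[
S(nN,(n+1)N)\le(r^*+6a)MN=(r^*+\eps)MN .
\]
The interval $[0,T)$ meets at most $T/N+1$ such periods, which proves (3). Statement (4) was shown in Section 3.
\end{proof}

We turn to the stability of the closed loop.

\begin{definition}[\citealp{Jiang}]
The closed loop is ISS, on given sets of initial states and disturbances, if there are a $\mathcal{KL}$-function $\alpha$ and a $\mathcal K$-function $\sigma$ with $\|x(t)\|\le\alpha(\|x(0)\|,t)+\sigma(\|w\|)$ for all $t\ge0$.
\end{definition}

\begin{theorem}[Input-to-state stability]\label{iss}
Under the hypotheses of Theorem \ref{main}, the closed loop is ISS, with
\[
\|x(t)\|\le\Gamma\,2^{-\lfloor t/N\rfloor}\|x(0)\|+\Gamma(2\Gamma+1)\|w\| .
\]
The constants $\Gamma$ and $N$ depend only on $\Lambda$ and $\eps$.
\end{theorem}
\begin{proof}
Iterating \eqref{ocp4} gives $\|x^G(nN)\|\le2^{-n}\|x(0)\|+2\Gamma\|w\|$. Insert this in \eqref{ocp3} with $n=\lfloor t/N\rfloor$, and take the maximum over $G$.
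\end{proof}

These results determine the range of disturbance sizes, apart from its endpoint. Let $c^*$ be the supremum of the $c>0$ for which an admissible controller exists for the disturbance set $c\W$.

\begin{corollary}\label{thr}
Let (A1)--(A2) hold. If $0<c<c^*$, then Algorithm 1 can be tuned to be recursively feasible, to keep all constraints and to be ISS for $c\W$, from a neighbourhood of the origin. If $c>c^*$ and all $B^i$ have full column rank, no controller is both safe from the origin and ISS for $c\W$.
\end{corollary}
\begin{proof}
For $c<c^*$, take $c'>c$ with an admissible controller. It has $u(0)=0$ and $x(1)=w(0)$. Thus $c'\W$ lies in the maximal robust control invariant set for $c'\W$, which is therefore a neighbourhood of the origin, and $c'\W\subseteq\ball$. Apply Theorems \ref{main} and \ref{iss} to $c'\W$, with $\eps=1-c/c'$ and with $\Lambda$ replaced by $\max\{\Lambda,\Lambda/c'\}$. For $c>c^*$, a safe ISS controller would be admissible, contrary to the definition of $c^*$.
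\end{proof}

\section{Examples}

The first two examples compare the scheme with established designs. The third shows that cooperation is needed. Coordinates are rescaled where (A2) requires it.

\begin{example}[Sampling rate]
Let $x^i(t+1)=x^i(t)+u^i(t)+w^i(t)$ with $|w^i|\le1$ and $|x^i|,|u^i|\le2\tau$. The global constraint is $|\sum_ix^i|\le\tau M$. Here $\tau$ is a positive integer and $M$ is a multiple of $2\tau-1$. We may take $d=2$ and $\Lambda=2\tau$.

Let subsystem $i$ sample at $0$ and at the times congruent to $i$ modulo $2\tau-1$. It applies $u^i=-x^i$ at these times and $u^i=0$ otherwise. At any time the bounds on $|x^i|$ run evenly through $1,\dots,2\tau-1$, so they sum to $\tau M$. This is the staggering used in inventory theory \citep{Gallego}. Hence $r^*\le1/(2\tau-1)$, and Algorithm 1 has rate at most $1/(2\tau-1)+\eps$ for $|w^i|\le1-\eps$.

For the same disturbances, $l$ open-loop steps spread $x^i$ over an interval of length $2(1-\eps)l$. Common sampling instants therefore force $l\le\tau/(1-\eps)$, and the rate is at least $(1-\eps)/\tau$. The same lower bound holds for asynchronous schemes that keep $|x^i|\le b_i$ with fixed shares $\sum_ib_i\le\tau M$, because $\sum_i1/b_i\ge M/\tau$. For large $\tau$ and $\eps$ small compared with $1/\tau$, both designs need almost twice as many samples as Algorithm 1.
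\end{example}

\begin{example}[Disturbance bound]
Let all subsystems have $x^i(t+1)=w^i(t)$ and $\X^i=\W^i=[-1,1]$. There are $q$ families $I_1,\dots,I_q$ of $n$ loads each, and $n$ compensators. Compensator $c$ has inputs $u^c_\sigma$, indexed by $\sigma\in\{-1,1\}^q$, with $u^c_\sigma\ge-2^{-q}$ and $\sum_\sigma u^c_\sigma\le1$. The global constraints are
\[
\Bigl|\sum_{i\in I_h}x^i-\sum_c\sum_\sigma\sigma_hu^c_\sigma\Bigr|\le\frac nq,\qquad h=1,\dots,q .
\]
The constants $d$ and $\Lambda$ depend only on $q$. The vector of family averages lies in $[-1,1]^q$, so it is a convex combination of the vectors $\sigma$. Let every compensator apply the weights of this combination, or zero if the vector vanishes. This controller is admissible, so Algorithm 1 tolerates $(1-\eps)\W$.

Now suppose that $u(1)$ is a sum of functions of the individual $w^i(0)$. This covers open-loop predictions, local tubes and affine disturbance feedback \citep{Goulart}. Give the loads the disturbances $\rho s_i$ with signs $s_i$, and the compensators none. Then $u^c(1)=\bar u^c+\sum_is_ig^c_i$.

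The input constraints give $\sum_i|g^c_{i,\sigma}|\le\bar u^c_\sigma+2^{-q}$ and $\sum_\sigma\bar u^c_\sigma\le1$, hence $\sum_i\|g^c_i\|_1\le2$. Changing all signs in $I_h$ from $-1$ to $1$ gives
\[
n\rho-\sum_c\sum_{i\in I_h}\|g_i^c\|_1\le n/q .
\]
Summing over $h$ yields $\rho\le3/q$. Above this level, any OCP that uses such predictions for $u(1)$ and enforces the constraints at that step is infeasible. The gain in the disturbance bound is therefore unbounded as $q$ grows.
\end{example}

\begin{example}[Size of the cooperating sets]
Let $x^i(t+1)=w^i(t)$ and $\X^i=\U^i=\W^i=[-1,1]$. For $n\ge2$, take $n+1$ loads, $n$ compensators and $n$ further subsystems, with
\[
\Bigl|\sum_{\rm loads}x^i-\Bigl(1+\frac1n\Bigr)\sum_{\rm comp.}u^i\Bigr|+\sum_{\rm further}x^i\le n .
\]
Assumptions (A1)--(A3) hold with $d=2$ and $\Lambda=6$, since each compensator can apply the average load.

Split the network into sets of at most $n/2$ members that do not communicate. Some set has $b\le n/2$ compensators and at least $b+1$ loads. Give its loads the common disturbance $\pm(1-\eps)$, give all further subsystems $1-\eps$, and give the rest zero. At time $1$, the two resulting values inside the absolute value differ by at least
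\[
2\bigl((1-\eps)(b+1)-(1+1/n)b\bigr)\ge1-2\eps n .
\]
Both must have modulus at most $\eps n$, so $\eps\ge1/(4n)$. Thus sets of size of order $1/\eps$ are necessary, whatever controllers they use.
\end{example}

\section{Conclusions}

For uniformly bounded linear subsystems with constraints on averages, disjoint cooperating sets of bounded size nearly match every safe centralised controller that rests at the origin. They lose a factor $1-\eps$ in the disturbance set and in the set of initial states, and $\eps$ in the sampling rate. They retain recursive feasibility, exact constraint satisfaction and ISS over an infinite horizon.

The bound on the size of the sets is very large, and their min--max problems cost far more than those of tube-based schemes. We have not determined the best exponent of $1/\eps$, and Corollary \ref{thr} leaves the case $c=c^*$ open.

\appendix

\section{Proof of Lemma \ref{imit}}

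The set $G$ simulates the whole network under the given controller, from time $t_0$ on. Shift time so that $t_0=0$. We call the simulated subsystems \emph{copies} and mark their variables with a tilde. Their states and pending plans at time $0$ are known, because the earlier disturbances are fixed.

\medskip\noindent\emph{Step 1: ownership.}
In each class $\kappa$, call $\lfloor M_\kappa/R\rfloor$ members of $G$ \emph{regular}. The remaining member, if there is one, is \emph{spare}. Select $R\lfloor M_\kappa/R\rfloor$ copies of class $\kappa$. At each time they are divided into blocks $O_j(t)$ of size $R$, one for each regular member $j$ of the class. We write $\langle\cdot\rangle_j$ for the average over $O_j(t)$. Unselected copies receive zero disturbance.

A spare member $j$ samples at every step and runs a separate simulation of the network. There, copy $j$ receives $w^j$ and all other copies receive zero. The member starts at the state of this copy and applies its inputs. Hence $(x^j,u^j)\in\Z^j$ at all times.

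Let $(A^\kappa,B^\kappa)$ be the matrices of one fixed subsystem of class $\kappa$. A regular member applies $u^j(t)=\langle\tilde u^i(t)\rangle_j$. For $i\in O_j(t)$, we define $\tilde w^i(t)$ by requiring
\begin{equation}
\begin{aligned}
\tilde x^i(t+1)&=A^\kappa\tilde x^i(t)+B^\kappa\tilde u^i(t)+v^j(t),\\
v^j(t)&=x^j(t+1)-\langle A^\kappa\tilde x^i(t)+B^\kappa\tilde u^i(t)\rangle_j .
\end{aligned}\label{virt}
\end{equation}
Thus $x^j(t+1)$ is exactly the average of $\tilde x^i(t+1)$ over $O_j(t)$. In Step 3 the blocks are chosen so that
\begin{equation}
\|x^j(t)-\langle\tilde x^i(t)\rangle_j\|\le2\eta.\label{track}
\end{equation}

\medskip\noindent\emph{Step 2: safety.}
We use induction on $t$. Suppose that $\tilde w$ has had values in $\W$ before time $t$. Then the copies satisfy \eqref{loc} and \eqref{glob} at time $t$, and their states and inputs lie in $\ball$. Step 3 uses only this to establish \eqref{track} at time $t$. For $i\in O_j(t)$, \eqref{virt} gives
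\begin{align*}
\tilde w^i-w^j={}&A^j\bigl(x^j-\langle\tilde x\rangle_j\bigr)+\bigl\langle(A^j-A^\kappa)\tilde x+(B^j-B^\kappa)\tilde u\bigr\rangle_j\\
&+(A^\kappa-A^i)\tilde x^i+(B^\kappa-B^i)\tilde u^i .
\end{align*}
By \eqref{close} and \eqref{track}, this has norm at most $(2\Lambda+2)\eta$. Also $w^j\in(1-a)\W^i+\eta\ball$ and $(2\Lambda+3)\eta\le a/\Lambda$. Hence $\tilde w^i(t)\in\W^i$, which completes the induction.

By convexity, \eqref{close} and \eqref{track}, every regular member satisfies
\[
(x^j,u^j)\in\Z^j+3\eta\ball\subseteq(1+a)\Z^j
\]
and
\[
\Bigl\|R\Psi^j(x^j,u^j)-\sum_{i\in O_j(t)}\Psi^i(\tilde x^i,\tilde u^i)\Bigr\|\le\frac RM(2\Lambda+1)\eta .
\]
There are at most $M/R$ regular members, so these errors sum to at most $3\Lambda\eta\le a/2$.

If $R=1$, there are no spare members and no unselected copies. If $R\ge2$, there are at most $\nu$ spare members and $\nu R$ unselected copies. Their terms change the comparison by at most $2\nu\Lambda R/M\le2\nu\Lambda/k\le a/2$. The copies satisfy \eqref{glob}, so \eqref{level} holds with $\beta=1+a$.

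\medskip\noindent\emph{Step 3: choice of the blocks.}
Partition the unit ball of each state space into at most $Q$ cells of diameter at most $\eta$. Consider a selected copy after the decisions at time $t<N$, and let $t'>t$ be its next sampling instant. Predict its state at $t'$ from \eqref{virt}, using its committed inputs and $v^j=0$.

This prediction lies in $\ball$. Indeed, it is the true motion of the copy under the disturbance $(A^\kappa-A^i)\tilde x^i+(B^\kappa-B^i)\tilde u^i$. That disturbance lies in $\eta\ball\subseteq\W^i$ while the state and input lie in $\ball$, and safety keeps them there.

The \emph{label} of the copy is the pair formed by $t'$ and the cell of the prediction. All copies with $t'\ge N$ share one label instead. There are at most $NQ$ labels.

To \emph{distribute} a collection of copies, sort it by label and cut the list into consecutive blocks of size $R$. Fewer than $NQ$ of the blocks contain more than one label. Their owners are called \emph{mixed}, and the other owners \emph{pure}. A mixed member keeps its block for ever and samples at every step. A pure member next samples at the common instant $t'$ of its block, or at $N$ if $t'\ge N$.

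At time $0$, distribute the selected copies of each class among its regular members. Put $\bar x^j=\langle\tilde x^i(0)\rangle_j$, so that \eqref{track} holds.

At a time $1\le t<N$, pool the pure members that sample at $t$ according to their class and the cell of $x^j(t)$. This state lies in $\ball$, being an average of states of copies. All copies owned by these members have just sampled and received new plans. Distribute the copies of each pool among the members of that pool, using the new labels. From time $N$ on, all blocks stay fixed and all members sample at every step.

If the block of $j$ does not change at time $t$, the left side of \eqref{track} is zero. Now consider a member $j$ of a pool. The copies in its old block had predictions in one cell, and they have all received the same terms $v^j$ since then. So their states at time $t$ are within $\eta$ of each other, and hence within $\eta$ of their average $x^j(t)$. The states of the members of the pool are also within $\eta$ of each other. Every copy in the pool is therefore within $2\eta$ of every member of the pool. This proves \eqref{track} for the new blocks.

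\medskip\noindent\emph{Step 4: causality and the number of samples.}
Whenever a selected copy samples, so does its owner. The owner then knows its own past disturbances, so \eqref{virt} provides the measurement of the copy. Blocks are exchanged only between members that are sampling. The inputs of a member up to its next sample are averages of inputs that are already committed. Thus the construction is a controller, in the sense of Lemma \ref{read}.

At each of the $N$ times there are at most $\nu Q$ distributions. Hence the mixed and spare members number at most $\nu Q^2N^2+\nu\le ak$. This is at most $aM/R$ if $R\ge2$, and there are no such members if $R=1$. For $1\le t<N$, each pure member that samples accounts for $R$ samples of copies, and different members account for different copies. This proves (1).

In case (2), the copies have zero states and inputs as long as $\tilde w=0$. Then $\bar x=0$, and by \eqref{virt}, $w=0$ gives $v^j=0$ and $\tilde w=0$. This proves (2).

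For the last assertion, use a network controller that is safe from $x(0)/\theta$, with $t_0=0$. Start every member $j$ at $x^j(0)/\theta$. By \eqref{close}, the bound \eqref{track} holds at time $0$, and the rest of the proof is unchanged.\qed

\section{Proof of Lemma \ref{feas}}

Divide all states, inputs and disturbances by $\theta$. The inequalities \eqref{ocp3} and \eqref{ocp4} are unaffected, and $\theta(1-2a)\ge1-5a\ge1-\eps$. It therefore suffices to treat $x_0\in\Omega_G$ and disturbances in $(1-2a)\W^j$. We construct a $(1+3a,1-2a)$-safe controller that ends in $\Omega_G$, satisfies \eqref{ocp3} and \eqref{ocp4}, and meets the bound on the samples. We drop the superscript $G$ and write $A,B,K$ for the block diagonal matrices of $G$.

Apply Lemma \ref{start} with $r=r^*+a$. Then apply Lemma \ref{imit} at $t_A$ and at $t_B$. This gives two controllers $\mathcal A$ and $\mathcal B$ for $G$, each $(1+a,1-a)$-safe from its own initial state. For $T\le N$, each takes at most
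\begin{equation}
(r^*+2a)MT/R\label{count}
\end{equation}
samples at the times $1\le t<T$. For $\mathcal B$ this holds under all disturbances. For $\mathcal A$ it holds if the disturbance vanishes before $T$. The controller $\mathcal A$ starts at the origin and stays there while the disturbance vanishes.

Divide $[0,N)$ into \emph{stages} of length $N_0$. All members sample at every multiple of $N_0$. Split $w=w_L+w_S$, where $w_S^j(t)=w^j(t)$ if $\|w^j(t)\|\le\eta$, and $w^j_S(t)=0$ otherwise. The state will be the sum of a main part $\xi$, driven by $w_L$, and a small residual.

\medskip\noindent\emph{Step 1: handover.}
Suppose that at the start of a stage an old controller is $(1+2a,1-a)$-safe from $\xi$ for $N_0$ more steps. Simulate it, with state $\xi_o$ and input $u_o$. Also simulate a new controller, $\mathcal A$ or $\mathcal B$, from its own initial state, with state $\xi_n$ and input $u_n$. All members sample at every step of this stage. Put
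\[
\gamma=\frac a{4\Lambda},\qquad\lambda_l=(1+\gamma)^{-l},\qquad z_o=A\xi_o+Bu_o,\qquad z_n=A\xi_n+Bu_n .
\]
Give the new simulation the disturbance $w_L$, and the old one $w_L+\gamma(z_o-z_n)$. The vectors $z_o$ and $z_n$ are the successors under zero disturbance, so by safety they lie in $2\ball$. The correction thus has norm at most $a/\Lambda$. By induction, the old simulation only receives disturbances in $(1-a)\W^j$.

At step $l$ of the stage, use the main input $\lambda_lu_o+(1-\lambda_l)u_n$. Since $\lambda_l=(1+\gamma)\lambda_{l+1}$,
\[
\lambda_lz_o+(1-\lambda_l)z_n+w_L=\lambda_{l+1}\bigl(z_o+w_L+\gamma(z_o-z_n)\bigr)+(1-\lambda_{l+1})(z_n+w_L).
\]
Hence $\xi=\lambda_l\xi_o+(1-\lambda_l)\xi_n$ throughout the stage. By convexity, the main part satisfies \eqref{level} with $\beta=1+2a$. At the end of the stage,
\[
\|\xi-\xi_n\|\le4\lambda_{N_0}\le\frac4{\gamma N_0}\le\eta .
\]
We move the remainder $\xi-\xi_n$ into the residual, set $\xi=\xi_n$, and continue with the new controller. Note that the new controller has received exactly $w_L$.

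\medskip\noindent\emph{Step 2: the main part.}
If $\|x_0\|\le\eta$, put $x_0$ into the residual and run $\mathcal A$ from $\xi=0$. Otherwise set $\xi(0)=x_0$. In the first stage, hand over from the controller given by $x_0\in\Omega_G$ to $\mathcal A$.

Let $T_1$ be the start of the first stage in which $w_L$ is not identically zero, or $T_1=N$ if there is none. Such a stage is recognised at its end, when all members sample. If another stage remains, use it to hand over from $\mathcal A$ to $\mathcal B$, and follow $\mathcal B$ afterwards.

To count the samples, charge $N_0|G|$ to each of three stages: the first, the one starting at $T_1$, and the one after it. The multiples of $N_0$ contribute at most $(N/N_0)|G|$. Every other sample belongs either to $\mathcal A$ before $T_1$ or to $\mathcal B$, which runs for at most $N-T_1$ steps. By \eqref{count}, the total is at most
\[
(r^*+2a)\frac{MN}R+\Bigl(3N_0+\frac N{N_0}\Bigr)|G|\le N\Bigl((r^*+2a)\frac MR+4a|G|\Bigr).
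\]

\medskip\noindent\emph{Step 3: the residual.}
Write $x=\xi+e+f$, and add $Ke$ to the main input. With $\Phi=A+BK$, let
\[
e(t+1)=\Phi e(t),\qquad f(t+1)=Af(t)+w_S(t),\qquad f(0)=0 .
\]
At each sample of member $j$, add $f^j$ to $e^j$ and reset $f^j$ to zero. A small initial state and the remainders of Step 1 are also placed in $e$. Since $e^j$ jumps only at samples of $j$, the inputs $K^je^j$ can be committed in advance.

We claim that $\|f\|\le4\Lambda\|w_S\|$, also just before a reset. This is clear if $w_S=0$, and it is clear one step after a sample. Suppose that $j$ samples at $t$ and not in $(t,t+l)$, where $l\ge2$. No handover is in progress, so the main inputs of $j$ up to $t+l-1$ were committed by $\mathcal A$ or $\mathcal B$ by time $t$. Safety of that controller covers the disturbances $\pm w_S^j/(2\Lambda\|w_S\|)$ from time $t$ on. The two resulting states at $t+l$ lie in $2\ball$, and half their difference is $f^j(t+l)/(2\Lambda\|w_S\|)$. This proves the claim.

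Since $\|w_S\|\le\eta$, the jump of $e$ at any time has norm at most $5\Lambda\eta$. By (A1), applied to each member,
\begin{equation}
\|e\|\le5\Lambda^2\eta,\qquad\|(e+f,Ke)\|\le9\Lambda^3\eta\le\frac a{2\Lambda}.\label{res}
\end{equation}
By (A2) and $R|G|\le2M$, the residual satisfies \eqref{level} with $\beta=a$. The complete controller is therefore $(1+3a,1-2a)$-safe.

\medskip\noindent\emph{Step 4: the terminal constraint.}
At time $N$ all members sample, and the main part is following $\mathcal A$ or $\mathcal B$. Continue this controller and give it the whole future disturbance, with values in $(1-a)\W^j$. Let $e$ evolve without further jumps, so that \eqref{res} persists. This continuation is $(1+2a,1-a)$-safe. Hence $x(N)\in\Omega_G$.

\medskip\noindent\emph{Step 5: the stability constraints.}
We always have $\|x(t)\|\le2=\Gamma\eta$. So \eqref{ocp3} and \eqref{ocp4} hold if $\|w\|>\eta$.

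Let $\|w\|\le\eta$. Then $w_L=0$ and $\mathcal A$ stays at the origin. By Step 3, the disturbance contributes at most $(4\Lambda^2+4\Lambda)\|w\|\le\Gamma\|w\|$ to $e+f$. For each diagonal block $\Phi_j$ of $\Phi$, (A1) gives
\[
(l+1)\|\Phi_j^l\|\le\sum_{s=0}^l\|\Phi_j^s\|\,\|\Phi_j^{l-s}\|\le\Lambda^2 .
\]
Thus $\|\Phi^l\|\le1/2$ for $l\ge N_0$. Also $\|\Phi^l\|\le\Lambda\le\Gamma$ for all $l$.

If $\|x_0\|\le\eta$, then $\xi\equiv0$ and $\|x(t)\|\le\|\Phi^t\|\,\|x_0\|+\Gamma\|w\|$. This gives both inequalities.

If $\|x_0\|>\eta$, then \eqref{ocp3} follows from $\|x(t)\|\le\Gamma\eta$. From time $N_0$ on we have $\xi=0$, and the only remainder has norm at most $\eta$. Since $N-N_0\ge N_0$,
\[
\|x(N)\|\le\|\Phi^{N-N_0}\|\,\eta+\Gamma\|w\|\le\tfrac12\|x_0\|+\Gamma\|w\| ,
\]
which is \eqref{ocp4}. Finally, Lemma \ref{read} turns the construction into a controller that measures only states.\qed

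\end{document}
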